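# Linear and factorial memory in heterogeneous sequences of belief revisions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that stores the revisions it has received may delete any set of them, as long as the remaining ones produce the same doxastic state. How many may it be forced to keep? The question is studied for consistent propositional revisions over $N$ models, starting from the flat state, for all mixtures of eight revision operators. Lexicographic revision needs $N-1$ revisions in the worst case, and so does severe revision. Their mixture needs $N^{\Theta(N)}$, the number of all doxastic states up to a constant factor in the exponent. Of the 255 nonempty sets of operators, 19 need exactly $N-1$ or $N$ revisions and 188 are proved to need $N^{\Theta(N)}$. The other 48 need at least $2^{N-1}-1$.

## 1 Introduction

A record of past revisions grows without end, while storage is finite [Bre00, Lib24]. Forgetting is the remedy. It is harmless when the revisions left in the record generate the same beliefs, with the same strength, as the whole record.

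Liberatore characterized when the first of a sequence of lexicographic revisions can be forgotten [Lib24]. He then proved that recognizing a forgettable revision is $\mathrm{D}^p$-hard in heterogeneous sequences, those mixing different operators [Lib25a]. These results concern the cost of forgetting. They do not tell how much is left when everything that can be forgotten has been.

This is the question of the present article. A sequence is *unforgettable* if none of its proper subsequences produces the same doxastic state from the flat one. The *memory* of a set of operators is the maximal length of its unforgettable sequences over $N$ models. Length is the number of revisions. Their formulae are consistent and of arbitrary size.

The operators are the eight of [Lib25a]: lexicographic (lex), natural (nat), restrained (res), severe (sev), moderate severe (msev), deep severe (dsev), very radical (vrad) and full meet (full).

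| Set of operators | Number of sets | Memory |
|---|---|---|
| contained in {lex, vrad, full} or in {sev, dsev, vrad, full} | 19 | $N-1$ or $N$ (Theorem 1) |
| containing msev, or containing lex and one of sev, dsev, nat, res | 188 | between $N^{(1/4-o(1))N}$ and $N^N$ (Theorem 3) |
| containing nat or res, but neither lex nor msev | 48 | at least $2^{N-1}-1$ (Theorem 4) |

Growth of the form $N^{\Theta(N)}=(N!)^{\Theta(1)}$ is called factorial. It is the worst possible, since an unforgettable sequence never visits a state twice.

The main finding is the effect of mixing. Five operators have memory $N-1$ each: lex, sev, dsev, vrad and full. Every mixture of them has either memory at most $N$ or factorial memory. The jump occurs exactly when lexicographic revision meets severe or deep severe revision. Two further results come with it:

- the mixture of lexicographic and severe revisions has memory superexponential in $N$ even if all formulae are Horn;
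- natural and restrained revisions have memory $\Theta(2^N)$, which turns factorial when lexicographic revisions are added.

Earlier work simplifies sequences by rewriting them. Boutilier [Bou93] reduces queries about iterated natural revisions to queries about single revisions. Liberatore translates mixed sequences into lexicographic ones [Lib21] and compares histories with other representations of states [Lib23]. Rewriting may invent formulae the agent never received, and then $\log_2 N$ lexicographic revisions generate any state. Forgetting only deletes.

The analogous quantity in algebra is the Davenport constant of a commutative semigroup, which bounds the sequences having no proper subsequence with the same sum [WG08]. Revisions do not commute, and no result of that theory is used.

Section 2 contains the definitions. Section 3 proves the linear bounds. Section 4 introduces a game of cards that may take factorially many moves, and Section 5 encodes it by revisions. Section 6 deals with the remaining sets of operators. Section 7 lists what is left open.

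## 2 Definitions

### 2.1 Doxastic states

The alphabet has $n\ge 2$ variables, and $W$ is the set of its $N=2^n$ models. Formulae are identified with their sets of models.

A doxastic state, or order, is a partition $C=[C(0),\ldots,C(m)]$ of $W$, listed from the most to the least believed class. Empty classes are dropped. The comparisons $I<J$, $I\equiv J$ and $I\le J$ refer to the positions of the classes of $I$ and $J$. The flat state is $[W]$.

The *spheres* [Gro88] of $C$ are the sets $P_i=C(0)\cup\cdots\cup C(i)$. They form a chain, and they determine $C$.

### 2.2 Belief revision

A revision is an operator together with a consistent formula $A$. Let $i$ and $j$ be the first and the last index of a class meeting $A$, and let $\min(A)=C(i)\cap A$. The list $C(0)\cap A,\ldots,C(m)\cap A$ is abbreviated $C\cap A$, and similarly for differences. The operators [Spo88, Bou93, Nay94, BM06, Rot09] are defined as in [Lib25a]:

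$$
\begin{aligned}
C\,\mathrm{lex}(A)&=[C\cap A,\ C\setminus A]\\
C\,\mathrm{nat}(A)&=[\min(A),\ C\setminus\min(A)]\\
C\,\mathrm{sev}(A)&=[\min(A),\ P_i\setminus A,\ C(i+1),\ldots,C(m)]\\
C\,\mathrm{msev}(A)&=[C\cap A,\ P_i\setminus A,\ C(i+1)\setminus A,\ldots,C(m)\setminus A]\\
C\,\mathrm{dsev}(A)&=[C\cap A,\ P_j\setminus A,\ C(j+1),\ldots,C(m)]\\
C\,\mathrm{vrad}(A)&=[C\cap A,\ W\setminus A]\\
C\,\mathrm{full}(A)&=[\min(A),\ W\setminus\min(A)]
\end{aligned}
$$

The state $C\,\mathrm{res}(A)$ is obtained from $C\,\mathrm{nat}(A)$ by replacing every class $E$ with $E\cap A,\ E\setminus A$. The result of applying a sequence $S$ to $C$ from left to right is $CS$.

The following facts are read off the definitions. The last is noted in [Lib21, Lib25b].

**Lemma 1.**

1. *Equivalent models that agree on $A$ are still equivalent after a revision by $A$.*
2. *The first class after a revision by $A$ is $\min(A)$. Therefore, if the revisions of $S$ have a common model, the first class of $[W]S$ is their intersection.*
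3. *If $A\subseteq V$, revising by $A$ commutes with restricting the order to $V$.*
4. *The revision $\mathrm{msev}(A)$ merges $C(0),\ldots,C(i)$ into one class and then applies $\mathrm{lex}(A)$. If $A$ has a single model, $\mathrm{sev}(A)$, $\mathrm{dsev}(A)$ and $\mathrm{msev}(A)$ coincide.*

### 2.3 Memory

**Definition 1.** Two sequences $S$ and $T$ are *equivalent* if $[W]S=[W]T$. A sequence is *unforgettable* if it is equivalent to none of its proper subsequences, contiguous or not. The *memory* $\mu_R(N)$ of a set of operators $R$ is the maximal length of an unforgettable sequence with operators in $R$.

A shortest equivalent subsequence is unforgettable. Therefore, $\mu_R(N)$ is the least number of revisions to which every sequence can be cut. Appending revisions preserves equivalence, so the agent may forget as revisions arrive, with no knowledge of the future ones.

**Lemma 2.** *For every $R$, it holds $\mu_R(N)<N^N$.*

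*Proof.* There are at most $N^N$ doxastic states. If two prefixes of a sequence produce the same state, the revisions between them can be deleted. ∎

## 3 Linear memory

### 3.1 Spheres

Four operators have a simple effect on spheres. Each creates a new sphere and transforms the old ones separately.

| Revision | New sphere | Image of an old sphere $P$ |
|---|---|---|
| $\mathrm{vrad}(A)$ | $A$ | $P\cap A$ |
| $\mathrm{dsev}(A)$ | $A$ | $P$ if $A\subseteq P$, otherwise $P\cap A$ |
| $\mathrm{sev}(A)$ | $\min(A)$ | $P$ if $P$ meets $A$, otherwise empty |
| $\mathrm{full}(A)$ | $\min(A)$ | empty |

The spheres of the revised state are $W$, the new sphere and the nonempty images. The image of $P$ depends only on $P$ and the revision. It is contained in $P$, and it is monotone in $P$.

**Lemma 3.** *Let $S$ have operators in $\{\mathrm{lex},\mathrm{vrad},\mathrm{full}\}$ or in $\{\mathrm{sev},\mathrm{dsev},\mathrm{vrad},\mathrm{full}\}$, and let $K$ be the first class of $[W]S$. For every $J\notin K$, some revision of $S$ contains $K$ and not $J$.*

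*Proof.* For the second set of operators, every sphere is an intersection of revisions of $S$. This follows by induction from the table, since $\min(A)$ is the intersection of $A$ with an old sphere.

For the first set, induction proves more: whenever a class $E$ strictly precedes $J$, some revision contains $E$ and not $J$. Let $A$ be the last revision. If $E\subseteq A$ and $J\notin A$, the revision is $A$. In all other cases, the three definitions show that $E$ lies in an old class that already strictly preceded $J$. ∎

### 3.2 Lexicographic, very radical and full meet revisions

For lexicographic revisions alone, the cells of the next proof are the consistent Q-combinations of [Lib24, Lib25a].

**Lemma 4.** *Every sequence with operators in $\{\mathrm{lex},\mathrm{vrad},\mathrm{full}\}$ has an equivalent subsequence of length at most $N$, and at most $N-1$ if full meet does not occur.*

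*Proof.* Split the sequence as $S\cdot T$, where $T$ has no full meet revision and $S$ is empty or ends with one.

A revision of $T$ *acts* on two distinct models if it contains exactly one of them, or if it is very radical and contains neither. If it acts, it fixes their comparison regardless of the previous state. Otherwise, it preserves their comparison. Let $T'$ comprise the revisions that are the last to act on some pair. Then $CT'=CT$ for every $C$.

For every suffix of $T$, the relation "equal, or not acted on by the suffix" is an equivalence relation. Reading $T$ backwards, each revision of $T'$ strictly refines it. Call *cells* its classes for the whole of $T$, and let $c$ be their number. Then $|T'|\le c-1$. This settles the case of empty $S$.

Otherwise, $[W]S=[K,W\setminus K]$ for some $K$, and only the order this state gives within each cell matters. Some revisions of $S$ containing $K$ are selected, starting from its last one. Let $K'$ be the intersection of the selected revisions. By Lemma 1, they produce $[K',W\setminus K']$.

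A cell $E$ is *good* if $E\cap K'=E\cap K$ or $E\subseteq K'\setminus K$. The two states order a good cell the same. While some cell $E$ is not good, take $J\in (E\cap K')\setminus K$ and select the revision that Lemma 3 gives for $J$.

Each selection caused by $E$ removes one of its models from $K'$. If $E$ meets $K$, one of its models is never removed. If it does not, it is good until one of its models is out of $K'$ for another reason. Either way, $E$ causes at most $|E|-1$ selections.

At most $1+(N-c)$ revisions are selected. Together with $T'$, they form an equivalent subsequence of length at most $N$. ∎

### 3.3 Severe, deep severe, very radical and full meet revisions

In the absence of full meet, one revision is kept for each proper sphere of the final state.

**Lemma 5.** *Every sequence with operators in $\{\mathrm{sev},\mathrm{dsev},\mathrm{vrad},\mathrm{full}\}$ has an equivalent subsequence of length at most $N$, and at most $N-1$ if full meet does not occur.*

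*Proof.* First, let $S$ have no full meet revision. Let $P_0\subset\cdots\subset P_m=W$ be the spheres of $[W]S$.

The *trace* of a revision is the image of its new sphere through all following revisions. It is contained in the formula of the revision, and it is either empty or a final sphere. Every final sphere other than $W$ is a trace.

For each $i<m$, choose a revision $A_i$ with trace $P_i$. It is the last deep severe or very radical one if there is any, and the first severe one otherwise. Let $T$ be the subsequence of these $m\le N-1$ revisions.

*Claim 1: $A_i\cap P_{i+1}=P_i$.*

Let $Q$ be the new sphere of $A_i$. Its image never becomes empty, so a later revision $B$ that shrinks it is deep severe or very radical, and intersects it with $B$. The result is contained in the new sphere $B$. By monotonicity, the trace of $B$ contains $P_i$. It is not $P_i$, by the choice of $A_i$. Therefore, $B\supseteq P_{i+1}$. No model of $P_{i+1}$ is ever removed from $Q$, which proves $Q\cap P_{i+1}=P_i$.

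If $A_i$ is not severe, then $Q=A_i$. If it is, then $Q=P\cap A_i$ for an old sphere $P$, which this revision leaves unchanged. Either $P=W$, or $P$ descends from the new sphere of an earlier revision. The trace of that revision contains $P_i$ by monotonicity, and is not $P_i$ by the choice of $A_i$. In both cases $P\supseteq P_{i+1}$, and the claim follows.

*Claim 2: the trace $P_i'$ of $A_i$ in $T$ contains $P_i$.*

The new sphere of $A_i$ in $T$ contains its new sphere in $S$. This needs a proof only if $A_i$ is severe. All chosen revisions contain $P_0$, so the new sphere in $T$ is the intersection of the chosen revisions up to this one. Just after $A_i$ is applied in $S$, each of these has a nonempty descendant sphere, contained in its formula. All these spheres contain the first class, which is the new sphere of $A_i$ in $S$.

Containment persists to the end. A chosen revision applies the same monotone map to both sets. A deleted revision can only shrink the set in $S$. This proves the claim.

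The equality $P_i'=P_i$ now follows by downward induction from $P_m'=W$. The sphere $P_i'$ is contained in $A_i$, so it does not contain $P_{i+1}'=P_{i+1}$. Spheres form a chain, hence $P_i'\subseteq A_i\cap P_{i+1}=P_i$. Since every proper sphere of $[W]T$ is a trace, $T$ is equivalent to $S$.

If full meet occurs, the prefix ending at its last occurrence produces some $[K,W\setminus K]$. Replace this prefix with $\mathrm{vrad}(K)$ and choose $T$ as above. If $\mathrm{vrad}(K)$ is not chosen, $T$ is a subsequence of the original sequence.

Otherwise, $K=A_i$ for some $i$. Claim 2 and the downward induction remain valid if $K$ is enlarged in $T$ to any $K'$ with $K'\cap P_{i+1}=P_i$. Such a state $[K',W\setminus K']$ is produced by a subsequence of the prefix: its last revision, and one revision given by Lemma 3 for each model of $P_{i+1}\setminus P_i$. This set is one of $m+1$ classes, so it has at most $N-m$ models. The total length is at most $(m-1)+1+(N-m)=N$. ∎

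The two bounds are exact, except for full meet alone.

**Theorem 1.** *Let $R$ be a nonempty subset of $\{\mathrm{lex},\mathrm{vrad},\mathrm{full}\}$ or of $\{\mathrm{sev},\mathrm{dsev},\mathrm{vrad},\mathrm{full}\}$. Then $\mu_R(N)=N$ if $R$ contains full meet and another operator, and $\mu_R(N)=N-1$ otherwise.*

*Proof.* Lemmas 4 and 5 give the upper bounds, except for $R=\{\mathrm{full}\}$. In that case, it suffices to keep one revision given by Lemma 3 for each model outside the first class.

For the lower bounds, fix a model $\omega$ and revise by $W\setminus\{I\}$ for each $I\ne\omega$, with a single operator. The first class of the result is $\{\omega\}$. Every subsequence omitting $W\setminus\{I\}$ leaves $I\equiv\omega$ by Lemma 1. These $N-1$ revisions are unforgettable.

If the operator is not full meet, the result has $N$ classes. Appending $\mathrm{full}(W)$ reduces them to two, the first still being $\{\omega\}$. All $N$ revisions are then necessary. ∎

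## 4 A game of cards

A lower bound must defeat all subsequences at once. The plan is to make each revision a move in a game, where an illegal move leaves a permanent mark on the state. An equivalent subsequence is then a legal play. This section builds a game where all plays reaching a certain position are long.

### 4.1 The rules

A *position* is a pile of $k$ cards, each showing a bit. There are two kinds of moves.

- A *flip* changes the bit of the top card. It is always legal.
- A *shuffle* $(X,\alpha)$ comprises a nonempty set $X$ of cards and an assignment $\alpha$ of bits to all other cards. It lifts $X$ to the top, preserving the order within $X$ and within the rest. It is legal if it belongs to a fixed *menu* and the other cards show $\alpha$.

A *play* is a sequence of legal moves. Allowing $X$ to be lifted under a condition on the other cards means placing $(X,\alpha)$ in the menu for every $\alpha$ that meets the condition.

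The bits alone have only $2^k$ values. The construction uses them to protect a counter stored in the order of the pile.

### 4.2 Walking on a graph

Some cards are *data cards*. Let $G$ be a bipartite graph where each vertex lists some sets of data cards, and each edge has a condition on the bits of the data cards. The vertices of each of the sides $0$ and $1$ are named by distinct words of $\ell$ bits.

Add $2\ell+1$ *control cards*: a side card showing $s$, and two groups of $\ell$ cards showing words $w_0$ and $w_1$. The *current vertex* is the one named $w_s$ on side $s$. The other word $w_{1-s}$ is *idle*. Initially, a card of the idle word is on top. The menu allows lifting:

- a single card of the idle word;
- the side card, if $w_0$ and $w_1$ name the ends of an edge whose condition holds;
- a set of data cards listed at the current vertex.

**Lemma 6.** *The effects of a play on the current vertex and on the data cards are exactly the sequences of the following steps: moving along an edge whose condition holds; lifting a set listed at the current vertex, and then possibly flipping its highest card.*

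*Proof.* Between two shuffles, only the bit of the top card changes, so the condition of the last shuffle still holds. A card of a word is therefore flipped only while that word is idle. A flip of the side card follows an edge whose condition holds. A data card is flipped only as the highest card of the set last lifted, and the vertex has not changed since that shuffle.

Conversely, an edge is followed by writing the name of its other end in the idle word, one card at a time, and then lifting and flipping the side card. ∎

### 4.3 Locks and links

The data cards are divided into *blocks* of $g$ cards. The *arrangement* of a block is the order of its cards in the pile, from the top.

Let $\pi=(x_1,\ldots,x_g)$ be an arrangement, and $X_i=\{x_i,\ldots,x_g\}$. The *lock* of $\pi$ is a path $y_0,y_1,\ldots,y_{g+1}$, with outer end $y_0$ and inner end $y_{g+1}$. The ends list no sets. For $1\le i\le g$:

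- the vertex $y_i$ lists $X_i$, and also $\{x_{i-1}\}$ if $i>1$;
- the edge $y_{i-1}y_i$ requires $x_i$ to show $0$, and the edge $y_iy_{i+1}$ requires it to show $1$.

A *link* turning $\pi$ into $\pi'$ comprises the locks of two arrangements $\pi,\pi'$ of the same block, joined at their inner ends. Only its outer ends are shared with the rest of the graph.

**Lemma 7.** *Suppose that a play enters a link, and consider the first time it is again at an outer end. The arrangements of the other blocks are unchanged. If the play leaves through the lock it entered, so is the arrangement of the block of the link. Otherwise, that arrangement is $\pi$ at the outer end of the lock of $\pi$, and $\pi'$ at the other.*

*Conversely, if the block has arrangement $\pi$ and all its bits are $0$, some play traverses the link and leaves it with arrangement $\pi'$ and all bits $0$.*

*Proof.* Only cards of one block and control cards are lifted, so the other blocks keep their arrangements.

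Crossing $y_i$ in either direction requires flipping $x_i$ there. By Lemma 6, $x_i$ is then the highest card of $X_i$. The sets listed at $y_1,\ldots,y_i$ either contain $X_i$ or are disjoint from it. The order within $X_i$ does not change at these vertices.

Two facts follow.

- If the play enters a lock from its outer end and goes beyond $y_t$, the arrangement on entry begins with $x_1,\ldots,x_t$. This is seen at the first crossing of each of $y_1,\ldots,y_t$.
- If the play reaches the outer end of a lock from beyond $y_t$, the arrangement on exit begins with $x_1,\ldots,x_t$. This is seen at the last crossing of each of them.

If the play reaches the inner end, these facts with $t=g$ determine the arrangements on entry and on exit, as claimed. Otherwise, let $y_{t+1}$ be the farthest vertex visited. Both arrangements begin with $x_1,\ldots,x_t$, and the order within $X_{t+1}$ never changes. They coincide.

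For the converse, go inwards through the first lock, lifting $X_i$ and flipping $x_i$ at each $y_i$. All bits of the block are now $1$. Go outwards through the second lock, whose cards are numbered according to $\pi'$. At its vertex $y_i$, lift $X_i$, flip $x_i$, and then lift $\{x_{i-1}\}$ if $i>1$. The last step makes $x_{i-1}$ the highest card of $X_{i-1}$, as needed at the next vertex. ∎

### 4.4 The counter

Links can be traversed backwards. As in symmetric computation [LP82], the counter is designed so that undoing steps opens no shortcut.

**Theorem 2.** *There are a menu on $k$ cards and two positions such that the second is reachable from the first, but only by plays with at least $k^{(1-o(1))k}$ shuffles.*

*Proof.* Take $B$ blocks and number the arrangements of each from $0$ to $M-1$, where $M=g!$. The number $d_j$ of the arrangement of block $j$ is a digit in base $M$.

The graph has *hubs* $c_1,\ldots,c_B$ and $r_1,\ldots,r_B$, with $c_1=r_1$. They are joined by the following links on block $j$:

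- from $c_j$ to $r_j$, turning $d$ into $d+1$, for each $d<M-1$;
- from $c_j$ to $c_{j+1}$, turning $M-1$ into $0$, if $j<B$;
- from $r_{j+1}$ to $r_j$, turning $0$ into $0$, if $j<B$.

Each link has $2g+2$ edges, so the graph is bipartite.

The play starts at $c_1$, with all digits and all data bits $0$. The links perform the usual increment with carry. By Lemma 7, repeating it reaches a position at $c_1$ with all digits $M-1$. This is the second position.

The *value* of a position at a hub is

$$
\sum_{i\ge j}d_iM^{i-1}\ \text{ at } r_j,
\qquad
M^{j-1}-1+\sum_{i\ge j}d_iM^{i-1}\ \text{ at } c_j .
$$

The two expressions agree at $c_1=r_1$. Traversing a link of the first kind changes the value by one. Traversing the others leaves it unchanged. By Lemma 7, nothing else alters the value between two visits to hubs. The value goes from $0$ to $M^B-1$, and every traversal includes a shuffle. At least $M^B-1$ shuffles are necessary.

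Set $g=\lfloor k/\log^2k\rfloor$. For $B\le k$ the graph has $O(k\,g\,g!)$ vertices, so some $\ell=O(k/\log k)$ suffices. Set $B=\lfloor(k-2\ell-1)/g\rfloor$. The spare cards stay at the bottom. Then $Bg=(1-o(1))k$, and

$$\log M^B=B\log g!=(1-o(1))\,k\log k. \qquad ∎$$

## 5 Factorial memory

### 5.1 The initial order

The game does not start from the flat state. A short prefix that cannot be forgotten supplies its initial order.

**Lemma 8.** *Let $C$ be an order on a set $V$ of at most $N-n-1$ models. Let $T$ be a sequence of revisions contained in $V$, none very radical or full meet. Suppose that every subsequence $T'$ with $CT'=CT$ has length at least $L$. Then $\mu_R(N)\ge L$ whenever $R$ contains the operators of $T$ and either lex or msev.*

*Proof.* Take distinct models $\tau_1,\ldots,\tau_n,\omega$ outside $V$. Give the models of $C(i)$ the nonzero $n$-bit number $N-1-i$. Let $A_l$ comprise $\tau_l$ and the models of $V$ whose $l$-th least significant bit is $1$.

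The lexicographic revisions $A_1,\ldots,A_n$ turn the flat state into one that agrees with $C$ on $V$. They all contain $C(0)$, so each meets the current first class. Moderate severe revisions therefore give the same result.

After this prefix, $\omega$ strictly follows all models of $V$ and every $\tau_l$. The revisions of $T$ preserve this: they do not contain $\omega$, and they merge no class after the last one meeting $V$.

Consider a subsequence equivalent to the prefix followed by $T$. It keeps $A_l$, the only revision separating $\tau_l$ from $\omega$. By Lemma 1, its remaining part $T'$ satisfies $CT'=CT$. A shortest such subsequence is unforgettable and has length at least $L$. ∎

In the next two subsections, a play on $k$ cards is fixed. The number $L$ is a lower bound on the shuffles of all plays with the same menu and the same first and last positions. The set $V$ has four models for each card, and all orders are on $V$.

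### 5.2 Severe, deep severe and moderate severe revisions

A bit is stored as a tie between two models. Severe revision can change the tie, at the price of merging everything before it. Only the top card can afford this.

**Lemma 9.** *There are an order $C$ on $4k$ models and a sequence $T$ such that every subsequence $T'$ with $CT'=CT$ has length at least $L$. The operators of $T$ may be taken in any one of the sets $\{\mathrm{lex},\mathrm{sev}\}$, $\{\mathrm{lex},\mathrm{dsev}\}$ and $\{\mathrm{msev}\}$.*

*Proof.* Card $x$ has the models $V_x=\{u_x,v_x,e_x^0,e_x^1\}$. The last two are its *probes*. The card *offers* the bit $b$ if $e_x^b\equiv u_x$. An order is *sound* if:

1. $u_x<v_x$ with no model strictly between, and any two cards satisfy $v_x<u_y$ or $v_y<u_x$;
2. $e_x^0\le u_x$ and $e_x^1\le u_x$ for every card;
3. every card offers a bit, and only the top card may offer both.

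The pile is given by the first condition: $x$ is above $y$ if $v_x<u_y$. A sound order *represents* the positions with this pile where each card shows a bit it offers. These are at most two, and differ by a flip.

The order $C$ lists the classes $\{e_x^{1-b}\},\{e_x^b,u_x\},\{v_x\}$ for each card $x$ of the first position from the top, where $b$ is its bit. The sequence $T$ has one revision for each move.

- A flip of $x$ from $b$ becomes a revision by the single model $e_x^b$. Its operator is sev, dsev or msev, which coincide on it.
- A shuffle $(X,\alpha)$ becomes a lexicographic or moderate severe revision by
$$A=\bigcup_{x\in X}V_x\ \cup\ \{e_y^{1-\alpha(y)} : y\notin X\}.$$

By Lemma 1, each of these is a lexicographic revision, possibly preceded by merging the classes up to the first that meets its formula. Each contains both $u_x$ and $v_x$ or neither.

*Spoiled orders stay spoiled.* An order is *spoiled* if, for some card, either $u_x\equiv v_x$, or $\{u_x\}$ is a class immediately followed by the class of $v_x$. A spoiled order is not sound.

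The first situation is permanent by Lemma 1. The second is preserved by the lexicographic step. A merge that stops before $u_x$ also preserves it, and a merge that goes beyond $u_x$ makes $u_x\equiv v_x$. A merge that stops at the class $\{u_x\}$ occurs only if $u_x$ is the unique minimal model of the formula. The lexicographic step then isolates $u_x$ again, right before the class of $v_x$.

*The revision of a flip.* Apply a revision by a single probe $e$ to an arbitrary sound order with top card $z$.

- If $e>u_z$, the merge reaches $v_z$ and the order is spoiled.
- If $e<u_z$, the classes from that of $u_z$ onwards are unchanged. The order is sound and represents the same positions.
- If $e\equiv u_z$, then $e$ goes first and all other models up to $u_z$ form one class. The order is sound and has the same pile. The card $z$ offers the bits $b$ with $e_z^b\ne e$, and the other offers are unchanged.

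*The revision of a shuffle.* Apply the revision of $(X,\alpha)$ to an arbitrary sound order with top card $z$. Its formula $A$ contains a probe of $z$, so a merge does not go beyond $u_z$. The merge preserves soundness, and at most makes $z$ offer both bits.

The lexicographic step preserves conditions 1 and 2, and lifts $X$. The cards of $X$ keep their offers. A card $y\notin X$ no longer offers $1-\alpha(y)$, and offers $\alpha(y)$ if and only if it did before this step.

Suppose that every $y\notin X$ offers $\alpha(y)$. Then the shuffle is legal in a position represented before the step. The new order is sound, since $z$ either stays on top or is left with one offer. It represents the outcome of the shuffle.

Otherwise, let $y$ be the lowest card outside $X$ that does not offer $\alpha(y)$. Any other model in the new class of $u_y$ is a probe outside $A$, hence $e_w^{\alpha(w)}$ for some $w\notin X$ other than $y$. Condition 2 gives $u_y\equiv e_w^{\alpha(w)}<u_w$. The card $w$ is then lower than $y$ and does not offer $\alpha(w)$, a contradiction. The class is therefore $\{u_y\}$, and the order is spoiled.

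*Conclusion.* Along the whole of $T$, the order is sound and represents only the current position of the play. Indeed, let the top card $z$ show $b$. Its flip leaves the single offer $1-b$. The formula of a legal shuffle contains $e_z^{1-b}<u_z$, so a merge changes no offer.

If $CT'=CT$, no order along $T'$ is spoiled. The two analyses above turn $T'$ into a play with the same first and last positions, and with at most one shuffle for each revision. Therefore, $|T'|\ge L$. ∎

### 5.3 Natural and restrained revisions

These operators create no ties. A bit is stored as a strict comparison instead.

**Lemma 10.** *Lemma 9 also holds for the sets $\{\mathrm{lex},\mathrm{nat}\}$ and $\{\mathrm{lex},\mathrm{res}\}$.*

*Proof.* All orders in this proof are linear. On linear orders, both $\mathrm{nat}(A)$ and $\mathrm{res}(A)$ move the first model of $A$ to the front.

Card $x$ has the models $V_x=\{u_x^0,u_x^1,e_x^0,e_x^1\}$. Let $U$ comprise all models $u_x^b$. The two models $u_x^0,u_x^1$ are kept consecutive within $U$, and the order of these pairs is the pile. The card *shows* $b$ if $u_x^b<u_x^{1-b}$. It is *broken* if it shows $b$ and $e_x^{1-b}<u_x^{1-b}$.

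The order $C$ lists $U$ according to the first position, followed by the other models. No card is broken. The moves are translated as follows.

- A shuffle $(X,\alpha)$ becomes the lexicographic revision by $\bigcup_{x\in X}V_x\cup\{e_y^{\alpha(y)} : y\notin X\}$.
- A flip of $x$ from $b$ becomes two natural or restrained revisions, by $U$ and then by $(U\setminus\{u_x^b\})\cup\{e_x^{1-b}\}$.

The revision of a shuffle lifts $X$ and changes no bit. It breaks the cards $y\notin X$ not showing $\alpha(y)$. It breaks no other card and repairs none.

Wherever a revision of a flip is applied, the model it moves is one of three.

- It is the first model of $U$. The pile, the bits and the broken cards are unchanged.
- It is $e_x^{1-b}$, which then already preceded $u_x^{1-b}$. They are again unchanged.
- It is a model of $U$ other than the first. The first is then $u_x^b$, and the moved model is $u_x^{1-b}$. The card $x$ is on top, shows $b$ and is not broken. It is flipped.

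A broken card is thus broken forever.

Along the whole of $T$, legal shuffles break no card. In a flip, the revision by $U$ makes $u_x^b<e_x^b$, and the next revision falls in the third case. The card is flipped and not broken. Hence $CT$ encodes the last position, with no broken card.

If $CT'=CT$, no card is ever broken along $T'$, and all its shuffles are legal. It is a play with the same first and last positions. Therefore, $|T'|\ge L$. ∎

### 5.4 The bound

**Theorem 3.** *If $R$ contains msev, or contains lex and one of sev, dsev, nat and res, then*

$$N^{(1/4-o(1))N}\ \le\ \mu_R(N)\ <\ N^N .$$

*Proof.* Take $k=\lfloor(N-n-1)/4\rfloor$ in Theorem 2, so that $L=k^{(1-o(1))k}=N^{(1/4-o(1))N}$. Apply Lemma 9 or Lemma 10, and then Lemma 8. The upper bound is Lemma 2. ∎

Together with Theorem 1, this settles all mixtures of the five operators of linear memory.

**Corollary 1.** *Let $R$ be a nonempty subset of $\{\mathrm{lex},\mathrm{sev},\mathrm{dsev},\mathrm{vrad},\mathrm{full}\}$. If $R$ contains lex and one of sev and dsev, then $\mu_R(N)=N^{\Theta(N)}$. Otherwise, $\mu_R(N)\le N$.*

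Horn formulae make redundancy tractable for two lexicographic revisions [Lib25a]. They do not make memory small.

**Corollary 2.** *There are unforgettable sequences of lexicographic and severe Horn revisions of length $2^{\Omega(N\sqrt{\log N})}$.*

*Proof.* Let $H$ be the set of models with exactly $\lfloor n/2\rfloor$ true variables. Carry out the construction of Lemmas 8 and 9 with $V$, the models $\tau_l$ and $\omega$ inside $H$. This leaves room for $k=\Theta(N/\sqrt n)$ cards, and $k\log k=\Theta(N\sqrt n)$.

The severe revisions have one model each, so they are Horn. Replace each lexicographic formula with its closure under turning true variables to false. This is a conjunction of negative clauses, and has the same models in $H$ as the original.

The replacement does not alter the order on $H$ produced by any subsequence. The lower bound only uses that order. ∎

## 6 The remaining sets of operators

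The sets not covered by Theorems 1 and 3 contain natural or restrained revision. Either is enough to rule out polynomial memory. The sequence follows the recursion of the Tower of Hanoi.

**Lemma 11.** *If $R$ contains nat or res, then $\mu_R(N)\ge 2^{N-1}-1$.*

*Proof.* Name the models $a_1,\ldots,a_k,\omega$, with $k=N-1$. All revisions use the same operator, nat or res. For $j<h\le k$, define

$$
A(j,h)=\{a_j,\ldots,a_k,\omega\}\setminus\{a_h\},
$$
$$
T_0(h)=[\,],\qquad T_j(h)=T_{j-1}(h)\cdot[A(j,h)]\cdot T_{j-1}(j).
$$

Let $S$ be the concatenation of $[\{a_h\}]\cdot T_{h-1}(h)$ for $h=1,\ldots,k$. Its length is $2^k-1$.

Consider any subsequence that keeps all singletons $\{a_h\}$. From $\{a_h\}$ to the next singleton, the state is a linear order of $a_1,\ldots,a_h$ followed by one class of all other models. Each revision moves a single model $a_j$ to the front.

By induction on $j$, the sequence $T_j(h)$ turns an initial segment $a_h,a_1,\ldots,a_j$ into $a_1,\ldots,a_j,a_h$. Its first part gives $a_1,\ldots,a_{j-1},a_h,a_j$. Its middle revision moves $a_j$ to the front. Its last part brings $a_1,\ldots,a_{j-1}$ back before $a_j$. Therefore, $S$ produces $a_1<\cdots<a_k<\omega$.

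Let $S'$ be an equivalent subsequence. If it omitted $\{a_h\}$, each of its revisions containing $a_h$ would contain $\omega$. Both operators would then preserve $\omega\le a_h$. Hence $S'$ keeps all singletons, and defines a word: the list of the models it moves.

After its singleton, $a_j$ is never preceded by two models of higher index. Indeed, every later revision containing $a_j$ contains one of the two. The model $a_j$ would never move again, contrary to the final order.

In the word, $a_j$ thus occurs between any two different letters of higher index. It also occurs before the first of them, by its singleton, and after the last, by the final order. Let $\rho_j$ be the number of maximal runs of equal letters after erasing the letters of index less than $j$. Then $\rho_k\ge1$ and $\rho_j\ge2\rho_{j+1}+1$. This gives $|S'|\ge\rho_1\ge2^k-1$, so $S'=S$. ∎

On their own, these two operators stay well below factorial memory.

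**Lemma 12.** *An unforgettable sequence contains at most $2^N-2$ consecutive revisions that are natural or restrained.*

*Proof.* These operators never merge classes. When they split none, they move one class to the front. Consider a stretch of such nonsplitting revisions, with $c$ classes.

A revision moving a class $E$ can be deleted if all classes that preceded $E$ are then moved, within the stretch, before $E$ is moved again. After the deletion, the other classes keep their relative order and $E$ is only further back. The following revisions therefore move the same classes as before. The two states coincide once all those predecessors have moved.

Two consequences follow.

- The class that is last at the end of the stretch is never moved in it. Otherwise, its last move could be deleted.
- A segment of the stretch that moves at most $d$ different classes has length at most $2^d-1$. Among these classes, take the one whose last move in the segment is earliest. If it had an earlier move in the segment, only classes moved in between would precede it at its last move. All of them move again, so its last move could be deleted. It is therefore moved once, and cuts the segment into two that move at most $d-1$ classes each.

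The stretch has length at most $2^{c-1}-1$. At most one splitting revision leads to each number $c\ge2$ of classes. The total is at most $\sum_{c=2}^N2^{c-1}=2^N-2$. ∎

**Theorem 4.** *If $R$ contains nat or res, then $\mu_R(N)\ge2^{N-1}-1$. Moreover, $\mu_R(N)<2^N$ if $R\subseteq\{\mathrm{nat},\mathrm{res}\}$, and $\mu_R(N)<4^N$ if $R\subseteq\{\mathrm{nat},\mathrm{res},\mathrm{full}\}$.*

*Proof.* The first two bounds are Lemmas 11 and 12. In an unforgettable sequence, the full meet revisions produce distinct states of two classes, so they are at most $2^N-2$. Lemma 12 bounds each of the at most $2^N-1$ segments they delimit. ∎

## 7 Conclusions

How much forgetting can achieve depends on which revisions are mixed. Starting from the flat state, a record over 19 of the 255 sets of operators can always be cut to one revision for each model. Over every other set, some records cannot be cut below exponentially many.

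The memory of a mixture cannot be predicted from the memory of its parts. Lexicographic and very radical revisions need $N-1$ revisions, separately or together. Lexicographic and severe revisions need $N-1$ separately and $N^{\Theta(N)}$ together, even if each severe revision has a single model. Moderate severe revision merges like the second and reorders like the first, and reaches factorial memory alone.

Three questions are open.

- For 42 sets, memory is only located between $2^{N-1}-1$ and $N^N$. They contain nat or res, at least one of sev, dsev and vrad, and neither lex nor msev.
- The constant $1/4$ in the exponent comes from using four models for each card. Whether some mixture attains $N^{(1-o(1))N}$ is not known.
- The sequences of Theorem 3 use formulae whose size may be exponential in the number of variables. Whether formulae of polynomial size suffice for factorial memory is not known either.

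## References

[BM06] R. Booth and T. Meyer. Admissible and restrained revision. *Journal of Artificial Intelligence Research*, 26:127–151, 2006.

[Bou93] C. Boutilier. Revision sequences and nested conditionals. In *Proceedings of IJCAI*, 1993.

[Bre00] G. Brewka. Declarative representation of revision strategies. arXiv:cs/0003035, 2000.

[Gro88] A. Grove. Two modellings for theory change. *Journal of Philosophical Logic*, 17:157–170, 1988.

[Lib21] P. Liberatore. On mixed iterated revisions. arXiv:2104.03571, 2021.

[Lib23] P. Liberatore. Representing states in iterated belief revision. arXiv:2305.09200, 2023.

[Lib24] P. Liberatore. Can we forget how we learned? Doxastic redundancy in iterated belief revision. arXiv:2402.15445, 2024.

[Lib25a] P. Liberatore. Forgetting in short and heterogeneous sequences of belief revisions. arXiv:2504.13986, 2025.

[Lib25b] P. Liberatore. Iterated belief revision: from postulates to abilities. arXiv:2507.02319, 2025.

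[LP82] H. R. Lewis and C. H. Papadimitriou. Symmetric space-bounded computation. *Theoretical Computer Science*, 19:161–187, 1982.

[Nay94] A. Nayak. Iterated belief change based on epistemic entrenchment. *Erkenntnis*, 41:353–390, 1994.

[Rot09] H. Rott. Shifting priorities: simple representations for twenty-seven iterated theory change operators. In *Towards Mathematical Philosophy*. Springer, 2009.

[Spo88] W. Spohn. Ordinal conditional functions: a dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*. Kluwer, 1988.

[WG08] G. Wang and W. Gao. Davenport constant for semigroups. *Semigroup Forum*, 76:234–238, 2008.
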